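\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Recursive Importance Sampling with Balanced Data Ordering:
A Square-Root Law for Replenishment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Bayesian samplers add observations in batches and replenish their
particles when the importance weights degenerate. Existing theory optimizes the
replenishment times for a given order of the data. We optimize the order itself.
For any well-specified model, the given order requires a number of
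replenishments at least proportional to the information gained, up to a
logarithm. We construct a balanced order under which every partial posterior is
close to the corresponding tempered posterior, so that the square root of the
information suffices, again up to a logarithm. This requires a concentration
condition, but not independence, log-concavity, or asymptotic normality. For
log-concave models of growing dimension $d$, we obtain the exact constants in the
reduction from order $d$ to order $\sqrt d$, and show that balancing removes the
cost of misspecification. Finally, for the normal mean model with quality
threshold $q$, we prove an all-or-nothing transition at sample size
$d^{3/2}/\sqrt{8\log(1/q)}$. Below it no order improves on the given one to first
order, and above it the full gain is attainable.
\end{abstract}

\noindent{\it Keywords:} Bayesian, Data Tempering, Effective Sample Size,
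Phase Transition, Vector Balancing

\section{Introduction}

Many algorithms for fitting Bayesian models move a weighted sample along a
sequence of distributions that ends at the posterior. In recursive Bayesian
methods and data tempering, these distributions condition on growing subsets of
the data (Chopin, 2002; Hooten et al., 2021). In likelihood tempering, they raise
the full likelihood to growing powers. In both cases the sample must be
replenished whenever its weights become too uneven. Each replenishment requires
new likelihood evaluations and communication between processors, so their number
governs the cost of the method.

For likelihood tempering, this number is well understood. Its dependence on the
dimension is of order $\sqrt d$ for log-concave and other well-behaved targets
(Lov\'asz and Vempala, 2006; Dai et al., 2022; Le Fay et al., 2026), and
\v{S}tefankovi\v{c} et al.\ (2009) constructed schedules of square-root length for
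general discrete Gibbs distributions. Partial posteriors are cheaper to evaluate
than tempered ones, but they also move as data are added. Marion et al.\ (2018)
and Yoo et al.\ (2026) documented the resulting instability and addressed it by
bringing tempering back into the algorithm.

Barreto and Hooten (2025) quantified this movement. Let $Q(n|n_1)$ be the relative
effective sample size when the posterior given $n_1$ observations is the proposal
for the posterior given $n$. For regular i.i.d.\ models of fixed dimension with
$n_1/n\to\alpha$, they proved that
\begin{equation}\label{eq:BH}
Q(n|n_1)\overset{d}{\to}\{\alpha(2-\alpha)\}^{d/2}
\exp\Big\{-\tfrac{1-\alpha}{2-\alpha}\,z'Mz\Big\},
\end{equation}
where $z$ is standard normal and $M$ is the identity unless the model is
misspecified. They concluded that replenishment times should grow exponentially.
The first factor in \eqref{eq:BH} reflects the contraction of the posterior and
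the second its displacement. For $\alpha=1-\varepsilon$ and large $d$, they are
roughly $e^{-d\varepsilon^2/2}$ and $e^{-\varepsilon\,\mathrm{tr}M}$. Contraction
therefore permits $\varepsilon\asymp d^{-1/2}$, whereas displacement forces
$\varepsilon\asymp d^{-1}$. The final posterior does not depend on the order of
the data, but the displacement does.

We show that the displacement can be removed by reordering.
Theorem~\ref{thm:general} gives an order in which the partial posteriors
reproduce the tempered ones, and derives a square-root law for general models.
Theorem~\ref{thm:sharp} gives the exact number of replenishments for log-concave
models of growing dimension, before and after reordering.
Theorem~\ref{thm:threshold} solves the joint optimization over all orders and all
schedules in the normal mean model at its critical sample size.

The choice of order has so far been treated heuristically. Chopin (2002)
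recommended a random order, and Chopin and Jacob (2010) proposed arranging scalar
observations by successive medians, which is the closest precedent for our
approach. Random subsets were used as a substitute for tempering by van de Meent
et al.\ (2014). Our algorithm is assembled from known parts: the self-balancing
walk of Alweiss et al.\ (2021), applied recursively to pairs as in kernel thinning
(Dwivedi and Mackey, 2024). Lu et al.\ (2022) used vector balancing to order data
for stochastic gradient descent, and Campbell and Broderick (2019) treated
log-likelihoods as Hilbert space vectors to build weighted coresets. To our
knowledge, the effect of ordering on the number of replenishments has not been
determined before.

Section~\ref{sec:methods} defines the problem and the algorithm.
Section~\ref{sec:theory} states the results, Section~\ref{sec:applications}
applies them to three classes of models, and Section~\ref{sec:discussion}
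discusses their limits. The proofs are in Appendix~\ref{sec:proofs}.

\section{Methods}\label{sec:methods}

\subsection{Recursive Importance Sampling}

Let $[\theta]$ be the prior, and write the likelihood as
$[y_{1:n}|\theta]=\exp\{\sum_{i=1}^n\ell_i(\theta)\}$, where
$\ell_i(\theta)=\log[y_i|y_{1:(i-1)},\theta]$. Put $\bar\ell=n^{-1}\sum_i\ell_i$.
Given a permutation $\sigma$, the partial and tempered posteriors are
\[
\pi_k(\theta)\propto[\theta]\exp\Big\{\sum_{i\le k}\ell_{\sigma(i)}(\theta)\Big\},
\qquad
\nu_s(\theta)\propto[\theta]\exp\{s\bar\ell(\theta)\}.
\]
Both $\pi_n$ and $\nu_n$ equal the full posterior. For dependent data we permute
the factors $\ell_i$ without redefining them.

The quality of a proposal $p_0$ for a target $p_1$ is
$Q(p_1|p_0)=(\int p_1^2/p_0)^{-1}$, that is, the reciprocal of one plus the
$\chi^2$-divergence. We write $Q(t|s)=Q(\pi_t|\pi_s)$ and
$Q_{\rm temp}(t|s)=Q(\nu_t|\nu_s)$.

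Fix an initial sample size $n_1$ and a threshold $q=e^{-\delta}\in(0,1)$. A
schedule $n_1<n_2<\dots<n_{J+1}=n$ is \emph{admissible} if $Q(n_{j+1}|n_j)\ge q$
at each of its $J$ steps. For a given order, the \emph{replenishment number} is
the smallest such $J$, or $+\infty$ if no schedule is admissible. The schedule may
be chosen after seeing all the data. As in Barreto and Hooten (2025), this
definition treats replenishment as exact. Marion et al.\ (2018, Theorem 1) show
how an admissible schedule, together with mixing time bounds, yields
finite-particle guarantees.

\subsection{Balanced Ordering}

Attach to observation $i$ a feature vector $b_i$ in the unit ball of a Hilbert
space, for example its rescaled score. Algorithm~\ref{alg:order} splits the
indices into two halves with nearly equal feature sums and then orders each half
in the same way. For features in $\mathbb R^d$, it takes $O(nd\log n)$ operations,
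and it is run once regardless of the number of particles. We denote the
replenishment number by $J_{\rm bal}$ for the order
$\textsc{Order}(\{1,\dots,n\})$, and by $J_{\rm given}$ for the original order.

\begin{algorithm}[ht]
\caption{Balanced ordering, $\textsc{Order}(P)$, with parameter $c\ge8\log n$}
\label{alg:order}
\begin{algorithmic}
\State If $|P|=1$, return $P$
\State Pair consecutive indices of $P$, and put any unpaired index in $P_2$
\State Set $w\gets0$
\For{each pair $(i,j)$}
  \State Set $v\gets(b_i-b_j)/2$ and $p\gets-\ip{w}{v}/c$, clipped to $[-1,1]$
  \State Sample $\xi\in\{-1,1\}$ with mean $p$, and set $w\gets w+\xi v$
  \State If $\xi=1$, put $i$ in $P_1$ and $j$ in $P_2$; otherwise do the reverse
\EndFor
\State \textbf{Return:} $\textsc{Order}(P_1)$ followed by $\textsc{Order}(P_2)$
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

\subsection{Notation and Assumptions}

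We take $n\ge3$ and write $\Lambda=\log(n/n_1)$. Vector norms are denoted by
$|\cdot|$ and operator norms by $\|\cdot\|$. A bar denotes an average, so
$\bar g_S=|S|^{-1}\sum_{i\in S}g_i$, and the subscript is omitted when
$S=\{1,\dots,n\}$. In asymptotic statements $q$ is fixed. We use two separate
sets of conditions. Both concern the observed likelihood and assume nothing about
how the data were generated.

\medskip\noindent\textbf{Condition F (features).} The prior and $\nu_{2n}$ are
proper. There are constants $a_i$, a function $a_0$, and a map $\Phi$ into a
Hilbert space such that
\[
\ell_i(\theta)=a_i+a_0(\theta)+\ip{b_i}{\Phi(\theta)},\qquad |b_i|\le1,
\qquad 1\le i\le n.
\]
The number $R$ satisfies $\int\exp(|\Phi|^2/R^2)\,d\nu_s\le2$ for all integers
$s\in[n_1,2n]$.

\medskip
Every likelihood has such a representation, since we may take the $b_i$ to be
orthonormal. The content lies in the size of $R$, which measures how concentrated
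the tempered posteriors are in feature space. Section~\ref{sec:applications}
bounds it for models whose posteriors can be far from normal.

\medskip\noindent\textbf{Condition L (log-concavity).} Here $n\to\infty$, the
dimension $d$ may depend on $n$, and $K$ is a fixed constant. The functions
$\ell_0=\log[\theta]$ and $\ell_1,\dots,\ell_n$ are concave and $C^2$ on
$\mathbb R^d$. With $g_i=-\nabla\ell_i(0)$ and $H_i=-\nabla^2\ell_i(0)$:
\begin{enumerate}
\item[(L1)] for $0\le i\le n$, we have $|g_i|\le K\sqrt d$, $\|H_i\|\le Kd$, and
\[
e^{-K\sqrt d|\theta|}H_i\preceq-\nabla^2\ell_i(\theta)
\preceq e^{K\sqrt d|\theta|}H_i\quad\text{for all }\theta;
\]
\item[(L2)] $|\bar g|=O(\sqrt{d/n})$ and $\|\bar H-I\|\to0$;
\item[(L3)] $d^2\log^{10}n\le n_1\le n/2$.
\end{enumerate}
Quality is invariant under affine changes of $\theta$, so (L2) is a choice of
coordinates. It holds after centering at the maximum likelihood estimate and
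standardizing by the observed information.

\subsection{The Square-Root Law}

We first bound the cost of the given order. When $\theta$ is drawn from the prior
and the data from the model, let $\mathcal I_m=\E\,\KL(\pi_m\|[\theta])$ be the
mutual information between $\theta$ and $y_{1:m}$.

\begin{proposition}\label{prop:given}
Let $(\theta,y_{1:n})$ be drawn from any Bayesian model with
$\mathcal I_n<\infty$, and keep the given order. With probability at least
$1-1/n$,
\[
J_{\rm given}\ge\frac{\KL(\pi_n\|\pi_{n_1})-1}{\delta+3\log n}.
\]
Moreover, every schedule of stopping times satisfies
$\E\sum_j\{-\log Q(n_{j+1}|n_j)\}\ge\mathcal I_n-\mathcal I_{n_1}$.
\end{proposition}

The second statement is a form of the chain rule for information. For
conditionally independent data, both statements also apply to a random shuffle.
Thus the cost is linear in the information, up to a logarithm, unless the order
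depends on the data. Our main result shows what a data-dependent order achieves.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0$ with the following property. Assume
Condition~F with $\zeta:=C_0R\log^2n\le1$, and run Algorithm~\ref{alg:order} with
$c=8\log n$. With probability at least $1-4n^{-2}$, both of the following hold.
\begin{enumerate}
\item[(a)] For all integers $n_1\le s<t\le n$,
\[
Q(\pi_s|\nu_s)\ge e^{-\zeta}
\qquad\text{and}\qquad
|\log Q(t|s)-\log Q_{\rm temp}(t|s)|\le\zeta .
\]
\item[(b)] If $\zeta\le\delta/2$ and $Q_{\rm temp}(s+1|s)\ge\sqrt q$ for all
integers $n_1\le s<n$, then
\[
J_{\rm bal}\le C_0\Big\{\log n+\sqrt{\mathcal K\,\Lambda\log n/\delta}\Big\},
\qquad
\mathcal K:=\KL(\nu_n\|[\theta])-\KL(\nu_{n_1}\|[\theta]).
\]
\end{enumerate}
\end{theorem}

By part (a), a tempering schedule can be run with almost the same targets and
qualities while evaluating only $s$ likelihood terms at temperature $s/n$. The
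additional hypothesis in part (b) says that the smallest tempering step is
feasible. The bound is then the square root of the information gained, times at
most a logarithm.

\subsection{Exact Constants in Growing Dimension}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] Assume Condition~L, and run Algorithm~\ref{alg:order} with
$b_i=g_i/(K\sqrt d)$ and $c=8\log^5n$. With probability tending to one, uniformly
over $n_1\le s<t\le n$ with $t-s\ge d\log^5n$,
\begin{equation}\label{eq:attained}
\log Q(t|s)=\{1+o(1)\}\tfrac d2\log\{\alpha(2-\alpha)\}+o(1),
\qquad\alpha=s/t .
\end{equation}
If $d\to\infty$, then on this event
$J_{\rm bal}=\{1+o(1)\}\sqrt{d/(2\delta)}\,\Lambda$.
\item[(b)] Let $\ell_1,\dots,\ell_n$ be i.i.d.\ and satisfy Condition~L, except
possibly (L2), almost surely. Suppose that $\E g_1=0$, $\E H_1=I$, and
$d/\log n\to\infty$, and that $M=\E g_1g_1'$ has $\|M\|\le K$ and
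$\tau:=\mathrm{tr}M\ge d/K$. Then, with probability tending to one, (L2) holds and
$J_{\rm given}=\{1+o(1)\}(\tau/\delta)\Lambda$.
\item[(c)] In part (a), suppose that $d\to\infty$ and $n/n_1\to\infty$. Every
sequence of log-concave densities from $\pi_{n_1}$ to $\pi_n$ with successive
qualities at least $q$ has at least $\{1/2-o(1)\}J_{\rm bal}$ steps.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:attained} includes the case of fixed $d$. It shows that the
first factor of \eqref{eq:BH}, which Barreto and Hooten (2025) identified as an
upper bound, is attained. The random factor disappears, along with the
misspecification matrix $M$. Part (c) is a short consequence of known
concentration inequalities, in the spirit of the annealing lower bound of Kalai
and Vempala (2006). Table~\ref{tab:cost} compares the resulting costs.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Sequence of targets & Replenishments & Likelihood terms per particle\\
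\midrule
Partial posteriors, given order & $(\tau/\delta)\Lambda$ & $(\tau/\delta)(n-n_1)$\\
Partial posteriors, balanced order & $\sqrt{d/(2\delta)}\,\Lambda$
  & $\sqrt{d/(2\delta)}\,(n-n_1)$\\
Tempered posteriors & $\sqrt{d/(2\delta)}\,\Lambda$
  & $\sqrt{d/(2\delta)}\,n\Lambda$\\
\bottomrule
\end{tabular}
\caption{Leading-order costs of the best geometric schedules, with one evaluation
of the target per step. The first two rows follow from Theorem~\ref{thm:sharp}.
The last is the standard calculation for the normal mean model.}
\label{tab:cost}
\end{table}

\subsection{An All-or-Nothing Threshold}

Theorem~\ref{thm:sharp} starts from about $d^2$ observations. To determine how
many are needed, consider the model behind \eqref{eq:BH}:
$y_i\overset{\rm i.i.d.}{\sim}\mathrm{Normal}_d(\theta,I)$ with a flat prior. Let
$J_*$ be the smallest number of steps over \emph{all} orders and all admissible
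schedules that start from at most $n_1$ observations.

\begin{theorem}\label{thm:threshold}
Let $d\to\infty$, $n_1/d^{3/2}\to x_1$, and $n/d^{3/2}\to x$, where
$0<x_1<x<\infty$. Put $x_*=(8\delta)^{-1/2}$. Then
$J_{\rm given}=\{1+o_P(1)\}(d/\delta)\log(x/x_1)$, and
\[
J_*=\{1+o_P(1)\}\times
\begin{cases}
\dfrac d\delta\,\log\dfrac{\min(x,x_*)}{x_1}, & x_1<x_*,\\[3mm]
\sqrt{\dfrac d{2\delta}}\,\log\dfrac x{x_1}, & x_1>x_* .
\end{cases}
\]
\end{theorem}

While the sample size is below $x_*d^{3/2}$, even an exhaustive search over orders
gains nothing to first order. Above it, displacement can be eliminated. No
intermediate exponent occurs on either side.

The constant has a simple origin. At sample size $xd^{3/2}$, contraction limits a
batch to $B=x\sqrt{2\delta}\,d$ observations. There are about $d^{B/2}$ such
batches, and each is sufficiently balanced with probability about $d^{-d/4}$.
These factors cancel when $B=d/2$.

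\section{Applications}\label{sec:applications}

\subsection{Normal Observations with an Arbitrary Prior}

Let $y_i|\theta\overset{\rm i.i.d.}{\sim}\mathrm{Normal}_p(\mu(\theta),I)$, where
$\mu$ is any measurable map and $\theta$ is drawn from any proper prior with
$\mathcal I_n<\infty$. This includes low-rank, sparse, and discrete signals. Take
\[
\kappa=\max_i|y_i-\bar y|,\qquad b_i=(y_i-\bar y)/\kappa,\qquad
\Phi=\kappa\{\mu(\theta)-\bar y\}.
\]
The order then depends on neither $\mu$ nor the prior.

Put $X=|\mu(\theta)-\bar y|^2/2$ and $f(s)=-\log\E_{[\theta]}e^{-sX}$. The
function $f$ is concave and nondecreasing, with $f(0)=0$. Hence
$f(s)/s\le f(n)/n_1$ for $s\ge n_1$. Since $\int e^{sX/2}d\nu_s\le e^{f(s)}$,
Jensen's inequality gives Condition~F with
\[
R^2=4\kappa^2\{1+2f(n)\}/n_1 .
\]
We also have $-\log Q_{\rm temp}(s+1|s)\le2\{f(s+1)-f(s)\}\le2f(n)/n_1$. Finally,
$f(n)=\KL(\pi_n\|[\theta])+n\E_{\pi_n}X$ has expectation $\mathcal I_n+p/2$, and
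$\kappa^2=O_P(p+\log n)$. Therefore, if
$n_1\gg(p+\log n)(p+\mathcal I_n)\log^4n$, Theorem~\ref{thm:general} gives
\[
J_{\rm bal}=O_P\big\{(1+\sqrt{\mathcal I_n})\log n\big\}.
\]
The numerator in Proposition~\ref{prop:given}, by comparison, has expectation
$\mathcal I_n-\mathcal I_{n_1}-1$.

\subsection{Singular and Multimodal Models}

Let $\theta\in[0,1]^d$ with $d$ fixed, and suppose that each $\ell_i$ has norm at
most $K$ in a Sobolev Hilbert space of order greater than $d/2+1$. Let $\Theta_0$
be a nonempty set on which every $\ell_i$ is constant. In a mixture model or a
neural network, it can be the set of all parameters representing the true
distribution, which may be disconnected or singular.

Take $b_i=\ell_i/K$, and let $k_\theta$ be the projection of the reproducing
kernel at $\theta$ onto the span of the $\ell_i$. Then $k_\theta$ takes a single
value $k_0$ on $\Theta_0$. With $\Phi(\theta)=K(k_\theta-k_0)$, the Sobolev
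embedding gives $|\Phi(\theta)|\le CK\,\mathrm{dist}(\theta,\Theta_0)$.
Consequently $\zeta\to0$ in Theorem~\ref{thm:general} whenever
\[
\max_{n_1\le s\le2n}\int\exp\{\mathrm{dist}(\theta,\Theta_0)^2/r^2\}\,d\nu_s\le2
\quad\text{for some } r=o(\log^{-2}n).
\]
No limiting shape is required of the posterior. The algorithm uses only the inner
products of the $\ell_i$.

\subsection{Logistic Regression}

For logistic regression, $-\nabla^2\ell_i(\theta)=h(x_i'\theta+o_i)x_ix_i'$, where
$h$ is the logistic density and the offset $o_i$ comes from centering. Because
$|(\log h)'|\le1$, the likelihood terms satisfy (L1) whenever the standardized
covariates have norm $O(\sqrt d)$. This holds for arbitrary responses. As an
illustration, take $d=100$, $q=0.2$, and a correctly specified model. The
leading-order formulas of Theorem~\ref{thm:sharp} give about $43$ replenishments
per doubling of the sample in the given order, and about $4$ in the balanced
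order.

\section{Discussion}\label{sec:discussion}

In high dimension and with enough data, most replenishments in a recursive sampler
are caused by the order of the observations. Once that order is balanced, partial
posteriors need as few steps as tempered ones and remain cheaper to evaluate.

The results have several limits. They concern the sequence of targets, and do not
address the accuracy of a particular replenishment mechanism. They require the
data to be available in advance, and they do not accelerate the first $n_1$
observations. Theorem~\ref{thm:threshold} shows that some restriction on sample
size is unavoidable. In the regime of Theorem~\ref{thm:sharp} the posterior is
nearly normal, so other algorithms are also effective there. Hybrid paths that
temper within batches (Marion et al., 2018) offer another way to take long steps,
using targets that are not partial posteriors. We have made no numerical
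comparison with these alternatives.

Two questions remain open. The orders in Theorem~\ref{thm:threshold} are obtained
nonconstructively, and we do not know whether they can be found in polynomial time
for sample sizes between $d^{3/2}$ and $d^2$. Also, Theorem~\ref{thm:general}
applies to the factors of a Vecchia likelihood, but we have not bounded $R$ for
spatial models under infill asymptotics.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alweiss, R., Liu, Y. P., and Sawhney, M. (2021). Discrepancy minimization via a
self-balancing walk. \emph{STOC}.

Barreto, D. W. and Hooten, M. B. (2025). Recursive adaptive importance sampling
with optimal replenishment. arXiv:2509.08102.

Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector
is highly constrained under convexity conditions. \emph{IEEE Trans. Inform.
Theory} 57.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and
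Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Campbell, T. and Broderick, T. (2019). Automated scalable Bayesian inference via
Hilbert coresets. \emph{J. Mach. Learn. Res.} 20.

Chopin, N. (2002). A sequential particle filter method for static models.
\emph{Biometrika} 89.

Chopin, N. and Jacob, P. (2010). Free energy sequential Monte Carlo, application
to mixture modelling. arXiv:1006.3002.

Dai, C., Heng, J., Jacob, P. E., and Whiteley, N. (2022). An invitation to
sequential Monte Carlo samplers. \emph{J. Amer. Statist. Assoc.} 117.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. \emph{J. Mach. Learn. Res.}
25.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of
information content for log-concave densities. \emph{High Dimensional Probability
VII}.

Frieze, A. M. (1990). On the independence number of random graphs.
\emph{Discrete Math.} 81.

Hooten, M. B., Johnson, D. S., and Brost, B. M. (2021). Making recursive Bayesian
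inference accessible. \emph{Amer. Statist.} 75.

Kalai, A. T. and Vempala, S. (2006). Simulated annealing for convex optimization.
\emph{Math. Oper. Res.} 31.

Le Fay, Y., Chopin, N., and Vihola, M. (2026). On the complexity of standard and
waste-free SMC samplers. arXiv:2604.03352.

Lov\'asz, L. and Vempala, S. (2006). Simulated annealing in convex bodies and an
$O^*(n^4)$ volume algorithm. \emph{J. Comput. System Sci.} 72.

Lu, Y., Guo, W., and De Sa, C. (2022). GraB: Finding provably better data
permutations than random reshuffling. \emph{NeurIPS}.

Marion, J., Mathews, J., and Schmidler, S. C. (2018). Finite sample bounds for
sequential Monte Carlo and adaptive path selection using the $L_2$ norm.
arXiv:1807.01346, revised version.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities
for empirical processes. \emph{Ann. Probab.} 28.

\v{S}tefankovi\v{c}, D., Vempala, S., and Vigoda, E. (2009). Adaptive simulated
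annealing: A near-optimal connection between sampling and counting. \emph{J. ACM}
56.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures.
\emph{Geom. Funct. Anal.} 6.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12.

Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high
dimension. \emph{COLT}.

van de Meent, J.-W., Paige, B., and Wood, F. (2014). Tempering by subsampling.
arXiv:1401.7145.

Yoo, M., Barreto, D. W., and Hooten, M. B. (2026). Making recursive Bayesian
inference robust. arXiv:2606.07981.
\par}

\appendix
\section{Technical Proofs}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line. They are
absolute in Section~\ref{sec:A1}, and elsewhere they may depend on the fixed
constants in the hypotheses.

\subsection{General Models}\label{sec:A1}

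\begin{proof}[Proof of Proposition~\ref{prop:given}]
Let $X_k=\log(\pi_k(\theta)/[\theta])$, evaluated at the parameter that generated
the data. Given $y_{1:t}$, this parameter has law $\pi_t$. Hence
$Y_{s,t}=X_t-X_s+\log Q(t|s)$ satisfies $\E e^{Y_{s,t}}\le1$, and
$Y=\sum_{s<t}(Y_{s,t}-3\log n)_+$ satisfies $\E Y\le1/n$. Summing along a shortest
admissible schedule, if one exists, gives
\[
X_n-X_{n_1}\le J_{\rm given}(\delta+3\log n)+Y .
\]
Now condition on $y_{1:n}$. The left side has conditional mean
$\KL(\pi_n\|\pi_{n_1})$, and $\E(Y|y_{1:n})\le1$ with probability at least
$1-1/n$. This proves the first claim.

For stopping times, pad the schedule with copies of $n$ so that its length is
deterministic. Then
$\E(X_{n_{j+1}}-X_{n_j})=\E\,\KL(\pi_{n_{j+1}}\|\pi_{n_j})$. These terms sum to
$\mathcal I_n-\mathcal I_{n_1}$, and $\KL\le-\log Q$ by Jensen's inequality.
\end{proof}

The sets on which Algorithm~\ref{alg:order} is called form a binary tree of
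deterministic shape, with $n-1$ internal nodes and depth $\lceil\log_2n\rceil$.
Let $w_P$ be the final value of $w$ at node $P$, and put
$G_k=\sum_{i\le k}(b_{\sigma(i)}-\bar b)$. Part (i) of the next lemma is a version
of the bound of Alweiss et al.\ (2021), with a proof included for completeness.

\begin{lemma}\label{lem:walk}
Let $\eta=(8\log n/c)^{1/2}\le1$.
\begin{enumerate}
\item[(i)] There are random vectors $\tilde w_P$ such that
$\E\exp\{|\Pi\tilde w_P|^2/(4c)\}\le2^{m/2}$ for every orthogonal projection $\Pi$
of rank $m$. With probability at least $1-2n^{-2}$, we have $w_P=\tilde w_P$ at
every node and $|p|\le\eta$ at every step.
\item[(ii)] If a seminorm $N$ satisfies $N(b_i)\le\rho$ and $N(w_P)\le\rho$ for
all $i$ and $P$, then $N(G_k)\le4\rho\lceil\log_2n\rceil$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the set $P$. Define $\tilde w$ by the same walk without clipping,
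setting $\xi=p$ whenever $|p|>1$. Its update is
\[
\tilde w\mapsto\tilde w-\ip{\tilde w}{v}v/c+(\xi-p)v,
\]
where $\xi-p$ is conditionally centered and lies in an interval of length $2$. For
every $\beta$,
\[
c\,|\beta-\ip{\beta}{v}v/c|^2+\ip{\beta}{v}^2\le c|\beta|^2,
\]
because $|v|\le1\le c$. Hoeffding's lemma and induction give
$\E e^{\ip{\beta}{\tilde w}}\le e^{c|\beta|^2/2}$ at every step. Averaging over
$\beta\sim\mathrm{Normal}(0,\Pi/(2c))$ gives the moment bound. The same inequality
gives $\Prob(|p|>\eta)\le2e^{-c\eta^2/2}=2n^{-4}$. There are at most $n^2$ steps,
which proves (i).

For (ii), put $G(P)=\sum_{i\in P}(b_i-\bar b)$. The children of $P$ satisfy
$G(P_1)+G(P_2)=G(P)$. Their difference is $2w_P$, minus one term $b_i-\bar b$ if
$|P|$ is odd. Hence $N(G(P_j))\le N(G(P))/2+2\rho$. Since $G$ vanishes at the
root, $N(G(P))\le4\rho$ at every node. Each initial segment of the order is a
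disjoint union of at most $\lceil\log_2n\rceil$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Define the Orlicz seminorm
\[
N(\beta)=\max_{n_1\le s\le2n}
\inf\Big\{\lambda>0:\int e^{|\ip{\beta}{\Phi}|/\lambda}d\nu_s\le2\Big\},
\]
where $s$ is an integer. Condition~F gives $N(b_i)\le2R$.

Let $Y_P(\theta)=\ip{\tilde w_P}{\Phi(\theta)}/|\Phi(\theta)|$, with $0/0=0$.
Lemma~\ref{lem:walk}(i) and Fubini's theorem give
$\E\int e^{Y_P^2/(4c)}d\nu_s\le\sqrt2$. By Markov's inequality, with probability
at least $1-2n^{-2}$ this integral is at most $\sqrt2n^4$ for all $P$ and $s$.
Jensen's inequality then gives $\int e^{Y_P^2/L^2}d\nu_s\le2$, where
$L^2=4c\log_2(\sqrt2n^4)\le C\log^2n$. Since
\[
\frac{|\ip{\tilde w_P}{\Phi}|}{LR}\le\frac{Y_P^2}{2L^2}+\frac{|\Phi|^2}{2R^2},
\]
the Cauchy--Schwarz inequality yields $N(\tilde w_P)\le LR$. By
Lemma~\ref{lem:walk}, with probability at least $1-4n^{-2}$,
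\begin{equation}\label{eq:orlicz}
\max_kN(G_k)\le CR\log^2n .
\end{equation}

Write $e_s(\beta)=\log\int e^{\ip{\beta}{\Phi}}d\nu_s$. If $N(\beta)\le1$, Jensen's
inequality gives $e_s(\pm\beta)\le N(\beta)$. Also $e_s(\beta)+e_s(-\beta)\ge0$,
so $|e_s(\beta)|\le N(\beta)$. Because $\pi_k\propto\nu_ke^{\ip{G_k}{\Phi}}$,
direct substitution gives
\begin{align*}
-\log Q(\pi_s|\nu_s)&=e_s(2G_s)-2e_s(G_s),\\
\log Q_{\rm temp}(t|s)-\log Q(t|s)&=e_s(G_s)+e_{2t-s}(2G_t-G_s)-2e_t(G_t).
\end{align*}
Both claims now follow from \eqref{eq:orlicz} when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
By part (a), it suffices to find a schedule with
$-\log Q_{\rm temp}\le\delta/2$ at each step. We adapt the idea of
\v{S}tefankovi\v{c} et al.\ (2009). Let $\Psi(s)=\log\E_{[\theta]}e^{s\bar\ell}$
and $F(s)=\KL(\nu_s\|[\theta])$, so that $F'(s)=s\Psi''(s)\ge0$. For $h=t-s$ and
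$s+2h\le n$,
\begin{equation}\label{eq:tent}
-\log Q_{\rm temp}(t|s)=\int_s^{s+2h}(h-|u-t|)\Psi''(u)\,du
\le\frac ht\{F(s+2h)-F(s)\}.
\end{equation}

From $n_j$, take the largest feasible integer step $h_j$ that does not exceed
$\max\{1,\lfloor(n-n_j)/2\rfloor\}$. A step of length one is feasible by
hypothesis. At most $\lceil\log_2n\rceil+1$ steps reach this cap. At each of the
other $J'$ steps, the length $h_j+1$ is within the cap and infeasible. Thus
\eqref{eq:tent} gives
\[
\delta/4\le\log(n_{j+1}/n_j)\,\Delta_j,\qquad
\Delta_j=F(n_j+2h_j+2)-F(n_j).
\]

If $u\in(n_j,n_j+2h_j+2)$, then $u-n_{j+1}<\frac34(u-n_j)$. Since the $n_j$ are
distinct integers, each $u$ belongs to at most $C\log n$ of these intervals. All
of them lie in $[n_1,n]$, so $\sum_j\Delta_j\le C\mathcal K\log n$. The
Cauchy--Schwarz inequality gives
$J'\sqrt{\delta/4}\le(C\Lambda\mathcal K\log n)^{1/2}$.
\end{proof}

\subsection{Log-Concave Models}

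We first derive a formula for the quality between arbitrary nested subsets. It
rests on the following variance estimate.

\begin{lemma}\label{lem:variance}
Let $U$ and $V$ be $C^2$ functions on $\mathbb R^d$ whose Hessians are everywhere
within $\gamma\le1/2$ of $I$. Suppose that $\nabla U(0)=0$ and $\nabla V(0)=a$.
Under the density proportional to $e^{-U}$,
\[
\Var V=\{1+O(\gamma)\}(d/2+|a|^2).
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\E\nabla U=0$ and $\E\ip{z}{\nabla U}=d$. Hence
$\E|z|^2=d\{1+O(\gamma)\}$ and $|\E z|=O(\gamma\sqrt d)$. Put
$V_0=\ip{a+z/2}{\nabla U}$. Another integration by parts gives
\[
\mathrm{Cov}(V,V_0)=\E\ip{a+z/2}{\nabla V}=|a|^2+d/2+O(\gamma)(|a|^2+d).
\]
Both $\nabla V$ and $\nabla V_0$ are within $C\gamma(|a|+|z|)$ of $a+z$. The
inequality $\Var f\le(1-\gamma)^{-1}\E|\nabla f|^2$ of Brascamp and Lieb (1976)
therefore gives $\Var V\le C(|a|^2+d)$ and $\Var(V-V_0)\le C\gamma^2(|a|^2+d)$.
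Thus $\mathrm{Cov}(V,V-V_0)=O(\gamma)(|a|^2+d)$, which completes the proof.
\end{proof}

For disjoint nonempty sets $S$ and $A$, write $T=S\cup A$, $k=|S|$, $B=|A|$, and
$\varepsilon=B/k$. Let $Q(T|S)$ be the quality of the posterior based on $S$ for
the posterior based on $T$, and define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac d2\log\frac{(1+\varepsilon)^2}{1+2\varepsilon}
+\frac{k\varepsilon^2|\bar g_A-\bar g_S|^2}{(1+\varepsilon)(1+2\varepsilon)} .
\end{equation}
The first term equals $-\frac d2\log\{\alpha(2-\alpha)\}$ with $\alpha=|S|/|T|$.

\begin{lemma}\label{lem:formula}
Assume (L1) and $k\ge d^2\log^{10}n$. Suppose that
$\|\bar H_S-I\|+\|\bar H_A-I\|\le\gamma_n\to0$ and
$|\bar g_S|+|\bar g_T|\le C\sqrt{d/k}$. Then, uniformly over such sets,
\[
-\log Q(T|S)=\{1+o(1)\}\Gamma+o(1).
\]
\end{lemma}

\begin{proof}
In the variable $x=\sqrt k\,\theta$, put $U=-\ell_0-\sum_S\ell_i$ and
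$V=-\varepsilon^{-1}\sum_A\ell_i$. With $Z_t=\int e^{-U-tV}dx$,
\[
-\log Q(T|S)=\log Z_0-2\log Z_\varepsilon+\log Z_{2\varepsilon}.
\]
Let $r=\sqrt d\log n$. By (L1), the Hessians of $U$ and $V$ are $I+o(1)$ on
$|x|\le2r$.

\emph{Localization.} Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to
$0$ on $[2,\infty)$. Let $U_0(x)=U(0)+\ip{\nabla U(0)}{x}+|x|^2/2$, and set
$\tilde U=U_0+\chi(|x|/r)(U-U_0)$. Define $\tilde V$ and $\tilde Z_t$ in the same
way. On $|x|\le2r$, the function $U-U_0$ and its first two derivatives are
$o(r^2)$, $o(r)$, and $o(1)$, and the same holds for $V$. Hence $\tilde U$ and
$\tilde V$ have Hessians $I+o(1)$ on all of $\mathbb R^d$.

For $t\in\{0,\varepsilon,2\varepsilon\}$, let $W=(U+tV)/(1+t)$, shifted so that
$W(0)=0$. Then $|\nabla W(0)|\le C\sqrt d$. For the first two values of $t$ this
follows from the hypotheses, and for the third from
$U+2\varepsilon V=2(U+\varepsilon V)-U$. Thus $W\ge r^2/4$ on $|x|=r$, and
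convexity gives $W\ge r|x|/4$ outside that ball. It follows that
\[
\int_{|x|>r}e^{-(1+t)W}dx\le(1+t)^{-d/2}C^de^{-r^2/8}.
\]
Inside the ball, $W\le\ip{\nabla W(0)}{x}+|x|^2$. By symmetry, the integral there
is at least $\frac12\{\pi/(1+t)\}^{d/2}$. The same bounds hold for the modified
functions, so $\log Z_t=\log\tilde Z_t+o(1)$ at these three values of $t$.

\emph{Second derivative.} For any $t\ge0$, let $m_t$ minimize
$\tilde U+t\tilde V$, and put $\Delta=\sqrt k(\bar g_A-\bar g_S)$. Strong
convexity gives $|m_t|\le C(\sqrt d+|\Delta|)$. Therefore
\[
(1+t)\nabla\tilde V(m_t)=\nabla\tilde V(m_t)-\nabla\tilde U(m_t)
=\Delta+o(\sqrt d+|\Delta|).
\]
Apply Lemma~\ref{lem:variance} to $\tilde U+t\tilde V$ and $(1+t)\tilde V$ in the
variable $z=\sqrt{1+t}\,(x-m_t)$. Uniformly in $t$,
\[
\frac{d^2}{dt^2}\log\tilde Z_t=\Var_t\tilde V
=\{1+o(1)\}\Big\{\frac d{2(1+t)^2}+\frac{|\Delta|^2}{(1+t)^3}\Big\}.
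\]
Integrating against $\varepsilon-|t-\varepsilon|$ on $[0,2\varepsilon]$ gives
\eqref{eq:Gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
All bounds below hold with probability tending to one. By
Lemma~\ref{lem:walk}(i), $|w_P|^2\le Cc(d+\log n)\le Cd\log^6n$ at every node.
Part (ii) then gives
\begin{equation}\label{eq:prefix}
\max_k\Big|\sum_{i\le k}(g_{\sigma(i)}-\bar g)\Big|\le\rho:=Cd\log^4n .
\end{equation}

The Hessians are balanced as well, because each sign has mean at most
$\eta=\log^{-2}n$ in absolute value. Put $H_P=\sum_PH_i$. Apart from one unpaired
term, $H_{P_1}-H_{P_2}$ is the sum of $\sum p(H_i-H_j)$ and
$\sum(\xi-p)(H_i-H_j)$. The first sum has norm at most $\eta\|H_P\|$. The second
is a martingale with squared increments bounded by $8Kd(H_i+H_j)$. By the matrix
Azuma inequality (Tropp, 2012, Theorem 7.1), its norm exceeds $u$ with probability
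at most $2d\exp\{-u^2/(64Kd\|H_P\|)\}$, given $P$. At every node it is therefore
at most
\[
C(d\|H_P\|\log n)^{1/2}\le\eta\|H_P\|+Cd\log^3n .
\]
Consequently $e(P)=\|H_P-|P|\bar H\|$ satisfies
\[
e(P_j)\le(\tfrac12+\eta)e(P)+2\eta|P|+Cd\log^3n,\qquad j=1,2 .
\]
It vanishes at the root, and nodes at depth $l$ have size within one of $n2^{-l}$.
Iterating gives $e(P)\le C|P|/\log n+Cd\log^3n$. Every interval of the order is a
disjoint union of at most $2\lceil\log_2n\rceil$ nodes. Hence
$\|\bar H_A-I\|=o(1)$ uniformly over intervals with $|A|\ge d\log^5n$.

Lemma~\ref{lem:formula} now applies to the initial segments of lengths $s$ and
$t$, since (L2) and \eqref{eq:prefix} give its gradient condition. Moreover,
\eqref{eq:prefix} gives $B|\bar g_A-\bar g_S|\le(2+\varepsilon)\rho$. The second
term of \eqref{eq:Gamma} is thus at most $4\rho^2/n_1=o(1)$, which proves
\eqref{eq:attained}.

Let $d\to\infty$. Every admissible step has
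$\varepsilon\le\{1+o(1)\}\sqrt{2\delta/d}$. This follows from \eqref{eq:attained}
if $B\ge d\log^5n$, and from $\varepsilon=o(1/d)$ otherwise. Conversely, for any
fixed $\lambda<1$, a geometric schedule with
$\varepsilon=\{\lambda+o(1)\}\sqrt{2\delta/d}$ is admissible. The values
$\log(1+\varepsilon)$ sum to $\Lambda$, which gives the formula for $J_{\rm bal}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Consider the at most $n^2$ intervals $A$ of length $B\ge d\log^5n$. Since
$\|H_i\|\le Kd$ and $\E H_i^2\preceq KdI$, the matrix Bernstein inequality (Tropp,
2012, Theorem 6.1) gives $\|\bar H_A-I\|\le C(d\log n/B)^{1/2}$ for all of them,
with probability tending to one.

For $Y=|\sum_Ag_i|$, Talagrand's inequality in the form of Massart (2000) gives,
for $0<\kappa\le1$ and $u>0$,
\[
\Prob\big\{|Y-\E Y|>\kappa\E Y+C\sqrt{B\|M\|u}+CK\sqrt d\,u/\kappa\big\}\le2e^{-u}.
\]
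Take $\kappa=1/\log n$, and note that $\E Y^2=B\tau$. Integrating over $u$ shows
that $\Var Y=o(B\tau)$. Taking $u=3\log n$ then shows that
$|\bar g_A|^2=\{1+o(1)\}\tau/B$ for all these intervals. This verifies (L2) and
the hypotheses of Lemma~\ref{lem:formula}.

For an admissible step with $B\ge d\log^5n$, the first term of \eqref{eq:Gamma}
forces $\varepsilon=o(1)$. Whenever $\varepsilon=o(1)$ and $B\ge d\log^5n$, we
have $|\bar g_A-\bar g_S|^2=\{1+o(1)\}\tau/B$, and hence
\[
-\log Q(T|S)=\{1+o(1)\}\varepsilon\tau+o(1).
\]
Shorter steps have $\varepsilon=o(1/\tau)$. The count follows as in part (a), with
$\delta/\tau$ in place of $\sqrt{2\delta/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Let $p_0=e^{-U}$ be a log-concave density. The function
$a\mapsto a^d\int p_0^a$ is log-concave (Fradelizi et al., 2016). Its tangent
bound at $a=1$ gives
\[
\log\E_{p_0}e^{-\lambda(U-\E_{p_0}U)}\le d\{\lambda-\log(1+\lambda)\}
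\le d\lambda^2/2,\qquad\lambda\ge0 .
\]
If $Q(p_1|p_0)\ge q$, then $\KL(p_1\|p_0)\le\delta$. The variational formula for
relative entropy shows that the differential entropy $\mathcal H$ satisfies
\[
\mathcal H(p_0)-\mathcal H(p_1)=\E_{p_0}U-\E_{p_1}U+\KL(p_1\|p_0)
\le\sqrt{2d\delta}+\delta .
\]
The localization step of Lemma~\ref{lem:formula} at $t=0$ shows that
$\max\pi_k=k^{d/2}e^{O(d)}$ for $k=n_1$ and $k=n$. Every log-concave density $p$
satisfies $0\le\mathcal H(p)+\log\max p\le d$ (Bobkov and Madiman, 2011). The
entropy must therefore fall by $d\Lambda/2+O(d)$ in total. Dividing by
$\sqrt{2d\delta}+\delta$ proves the claim.
\end{proof}

\subsection{The Normal Mean Model}

We may take the true mean to be zero. Gaussian integration gives
$-\log Q(T|S)=\Gamma$ exactly, with $g_i=-y_i$. In particular, every admissible
step satisfies
\begin{equation}\label{eq:necessary}
\varepsilon\le\{1+o(1)\}\sqrt{2\delta/d},\qquad
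k\varepsilon^2|\bar y_A-\bar y_S|^2\le2\delta .
\end{equation}
Call a batch \emph{small} if $B\le d/\log^2d$, and \emph{large} otherwise. The
first lemma gives the obstructions to balancing.

\begin{lemma}\label{lem:obstruction}
Under the assumptions of Theorem~\ref{thm:threshold}, the following hold with
probability tending to one.
\begin{enumerate}
\item[(i)] Uniformly over all disjoint $S$ and $A$ with $k\ge n_1/2$ and $A$
small, $-\log Q(T|S)=\{1+o(1)\}\varepsilon d$.
\item[(ii)] Fix $\eta\in(0,1/2)$ and an integer $L>1/(2\eta)$. There are no $L$
disjoint nonempty sets, each of size at most $(1/2-\eta)d$, whose means are all
within $d^{-1/4}\log^3d$ of one another.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $\exp\{O(d/\log d)\}$ small batches. Gaussian concentration and a union
bound give $B|\bar y_A|^2=\{1+o(1)\}d$ for all of them. The data matrix has
operator norm at most $2\sqrt n$, so $|\bar y_S|\le2\sqrt{n/k}=O(1)$. Hence
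$B|\bar y_A-\bar y_S|^2=\{1+o(1)\}d$, which gives (i).

For (ii), each set can be chosen in at most $\exp\{(1/4-\eta/2+o(1))d\log d\}$
ways. Its mean has density at most $(d/2\pi)^{d/2}$, so it falls in a given ball
of radius $u$ with probability at most $(eu^2)^{d/2}$. For $u=d^{-1/4}\log^3d$,
this is $\exp\{-(1/4+o(1))d\log d\}$. Conditioning on the first mean, the expected
number of such collections is at most
$\exp\{(1/4-L\eta/2+o(1))d\log d\}\to0$.
\end{proof}

For the upper bound, we first count single balanced batches. Turner et al.\ (2020)
used a related second moment calculation to split Gaussian vectors into two
groups.

\begin{lemma}\label{lem:second}
Take $N\asymp d^{3/2}$ independent standard normal observations. Let
$(1/2+\eta)d\le B\le Cd$ for a fixed $\eta>0$, and put $r^2=\sqrt d/\log d$. For
$|A|=B$, define
\[
Z_A=\{B(N-B)/N\}^{1/2}(\bar y_A-\bar y_{A^c}).
\]
The number $X$ of sets $A$ with $|Z_A|\le r$ satisfies
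$\E X^2/(\E X)^2=1+o(1)$, uniformly in $N$ and $B$.
\end{lemma}

\begin{proof}
Each $Z_A$ is standard normal, so
$p=\Prob(|Z_A|\le r)=\exp\{-(1/4+o(1))d\log d\}$. Choose $A$ and $A'$ independently
and uniformly, and let $m=|A\cap A'|$. This has mean $\mu=B^2/N\asymp\sqrt d$ and
variance at most $\mu$, and $\Prob(m=j)\le(e\mu/j)^j$.

Given the sets, $Z_A$ and $Z_{A'}$ have coordinatewise correlation
$\rho=(m-\mu)/(B-\mu)\le m/B$. Comparing their joint density with the product of
the marginal densities gives
\[
\omega(m):=\frac{\Prob(|Z_A|\le r,\ |Z_{A'}|\le r\mid A,A')}{p^2}
\le\min\{p^{-1},\ (1-\rho^2)^{-d/2}e^{r^2|\rho|}\}.
\]
The required ratio is $\E\,\omega(m)$. Fix $\beta<1$ with $\beta(1/2+\eta)>1/2$,
and split the expectation into three ranges.

If $m>\beta B$, each value of $m$ has probability at most
$\exp\{-(1/2+o(1))\beta B\log d\}$. Since $\omega\le1/p$, this range contributes
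$o(1)$.

If $\mu\le m\le\beta B$, then $\omega(m)\le e^{C_1m}$ for a constant $C_1$. With
$C_2=e^{C_1+2}$, the range $C_2\mu\le m\le\beta B$ contributes at most
$\sum_{j\ge C_2\mu}e^{-j}=o(1)$.

If $m<C_2\mu$, then $|\rho|=O(d^{-1/2})$, so the second bound on $\omega$ is
bounded by a constant. That bound tends to one in probability because
$\rho=O_P(d^{-3/4})$. This range contributes at most $1+o(1)$.
\end{proof}

Removing a balanced batch changes the law of the remaining data, so
Lemma~\ref{lem:second} cannot simply be iterated. We control the accumulated
effect with a transportation inequality. The idea of combining a second moment
bound with concentration goes back to Frieze (1990).

\begin{lemma}\label{lem:partition}
Let $m_0<\dots<m_J=n$ all be of order $d^{3/2}$, with
$(1/2+\eta)d\le m_j-m_{j-1}\le Cd$. There is a partition of the observations into
$A_0,\dots,A_J$, with $|A_0|=m_0$ and $|A_j|=m_j-m_{j-1}$, such that
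\[
\sum_{j=0}^J|A_j|\,|\bar y_{A_j}-\bar y|^2=o_P(d).
\]
\end{lemma}

\begin{proof}
For a data matrix $Y$ with $m_j$ rows, let $f_j(Y)^2$ be the smallest
between-group sum of squares over partitions with the first $j+1$ prescribed
sizes. The function $f_j$ is a minimum of norms of orthogonal projections of $Y$.
It is therefore $1$-Lipschitz in the Frobenius norm, and it depends only on the
centered rows. For $|A|=m_j-m_{j-1}$, the analysis of variance identity gives
\[
f_j(Y)^2\le|Z_A|^2+f_{j-1}(Y_{A^c})^2 .
\]
Let $P$ be the standard normal law of $Y$, and put $a_j^2=\E_Pf_j^2$, so that
$a_0=0$.

Define a second law $\tilde P$ by choosing $A$ uniformly and conditioning $Y$ on
$|Z_A|\le r$. Under $P$, the centered rows of $Y_{A^c}$ are independent of $Z_A$,
so this conditioning leaves their law unchanged. Hence
$\E_{\tilde P}f_j^2\le r^2+a_{j-1}^2$.

We have $d\tilde P/dP=X/\E X$. The Gaussian transportation inequality (Talagrand,
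1996) and Lemma~\ref{lem:second} bound the quadratic Wasserstein distance by
\[
W_2(\tilde P,P)^2\le2\KL(\tilde P\|P)\le2\log\{\E X^2/(\E X)^2\}=o(1),
\]
uniformly in $j$. Since $f_j$ is $1$-Lipschitz,
$a_j\le(r^2+a_{j-1}^2)^{1/2}+o(1)$. Induction gives $a_J\le r\sqrt J+o(J)$. This
is $o(\sqrt d)$ because $J=O(\sqrt d)$, and Markov's inequality completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{The given order.} For each of the at most $n^2$ pairs of initial segments,
$kB|\bar y_A-\bar y_S|^2/(k+B)$ is $\chi^2_d$. All these variables equal
$\{1+o(1)\}d$ with probability tending to one. By \eqref{eq:Gamma} and
\eqref{eq:necessary}, admissible steps have $\varepsilon\le\{1+o(1)\}\delta/d$,
and steps with $\varepsilon\le\lambda\delta/d$ are admissible for fixed
$\lambda<1$. This gives $J_{\rm given}$.

\emph{The case $x_1>x_*$.} The lower bound follows from \eqref{eq:necessary}. For
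the upper bound, fix $\lambda<1$ with $\lambda^2x_1>x_*$. Choose
$m_0=\lfloor\lambda n_1\rfloor$ and
$m_j/m_{j-1}=1+\{\lambda+o(1)\}\sqrt{2\delta/d}$, ending at $n$. Since
$x_*\sqrt{2\delta}=1/2$, Lemma~\ref{lem:partition} applies. For some deterministic
$\kappa\to0$, its sum of squares is at most $\kappa^2d$ with probability tending
to one.

Call $A_j$, $j\ge1$, bad if $|A_j|\,|\bar y_{A_j}-\bar y|^2>\kappa\sqrt d$. There
are at most $\kappa\sqrt d$ bad batches, and they contain $o(n_1)$ observations.
Merge them into $A_0$, which then still has at most $n_1$ elements, and add the
other batches in their original sequence. Merging can only decrease $\varepsilon$
at these steps. By convexity, every union $S$ of groups satisfies
$|S|\,|\bar y_S-\bar y|^2\le\kappa^2d$. Each step therefore has
\[
k\varepsilon^2|\bar y_A-\bar y_S|^2
\le2\varepsilon\kappa\sqrt d+2\varepsilon^2\kappa^2d=o(1).
\]
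The first term of \eqref{eq:Gamma} is at most $\lambda^2\delta+o(1)$, so the
schedule is admissible. Counting its steps and letting $\lambda\uparrow1$ gives
the upper bound.

\emph{The case $x_1<x_*$, upper bound.} By Lemma~\ref{lem:obstruction}(i), any set
of size $m\ge n_1$ can be reached from a subset of size $n_1$ in at most
$\{1+o(1)\}(d/\delta)\log(m/n_1)+1$ steps. If $x\le x_*$, apply this with $m=n$.
Otherwise, fix $x'\in(x_*,x)$. The previous case supplies a schedule of
$O(\sqrt d)$ steps starting from a set of size at most $x'd^{3/2}$. Reach that set
by small batches if its size exceeds $n_1$, and let $x'\downarrow x_*$.

\emph{The case $x_1<x_*$, lower bound.} Fix $x'$ with $x_1<x'<\min(x,x_*)$. By the
upper bound, it suffices to consider orders and admissible schedules with at most
$Cd$ steps. Restrict attention to the steps with $n_1<|T|\le x'd^{3/2}$. By
\eqref{eq:necessary}, they have $k\ge n_1/2$ and $B\le(1/2-\eta)d$ for some fixed
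$\eta>0$. Their values of $\log(1+\varepsilon)$ sum to $\log(x'/x_1)+o(1)$.

We claim that at most $\sqrt d/\log d$ of these steps use large batches. Suppose
otherwise, and take $L$ as in Lemma~\ref{lem:obstruction}(ii). Divide the large
batches into consecutive groups of $L$. These groups occupy disjoint stretches of
the schedule, so one of them spans $O(\sqrt d\log d)$ steps. By
\eqref{eq:necessary}, each step moves the running mean by
\[
|\bar y_T-\bar y_S|\le\varepsilon|\bar y_A-\bar y_S|\le\sqrt{2\delta/k}=O(d^{-3/4}),
\]
and each large batch has
$|\bar y_A-\bar y_S|\le\sqrt{2\delta k}/B=O(d^{-1/4}\log^2d)$. The $L$ batch means
in that group are thus within $O(d^{-1/4}\log^2d)$ of one another. This
contradicts Lemma~\ref{lem:obstruction}(ii) and proves the claim.

By \eqref{eq:necessary}, the large batches therefore contribute $o(1)$ to the sum
of $\log(1+\varepsilon)$. By Lemma~\ref{lem:obstruction}(i), each small batch
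contributes at most $\{1+o(1)\}\delta/d$. The schedule has at least
$\{1-o(1)\}(d/\delta)\log(x'/x_1)$ steps. Letting $x'\uparrow\min(x,x_*)$
completes the proof.
\end{proof}

\end{document}
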